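# Lenient Regret for Adversarial Bandits: Optimal Rates for Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems in which an adversary chooses the contexts and rewards, and suboptimality below $\epsilon$ is forgiven. Merlis and Mannor introduced this lenient regret for stochastic bandits and suggested that an adversarial version might replace $\sqrt T$ rates by logarithmic ones. We extend their criterion and determine its growth for every policy class. For a finite class, the minimax lenient regret is asymptotically $d\ln^2T/\epsilon$ up to absolute constants, where $d$ is the eluder dimension of the class. For an infinite class, it is $\sqrt T$ up to a logarithmic factor if the Littlestone dimension is finite, and linear otherwise. One algorithm gives all the upper bounds. Without being given $\epsilon$, it also bounds the standard regret against each policy in terms of the number of rounds on which that policy disagrees with the agent.

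## 1 Introduction

In an adversarial bandit problem, an agent repeatedly sees a context, plays one of $K$ arms, and observes the reward of that arm alone (Auer et al., 2002). Nothing is assumed about how contexts and rewards are generated. The agent is compared with the best policy in a class $\Pi$, and for finite classes the optimal regret is of order $\sqrt T$.

This rate is driven by reward differences that may be too small to matter. For stochastic bandits, Merlis and Mannor (2021) proposed the *lenient regret*, which does not charge for arms within $\epsilon$ of the best. They left open whether it has an adversarial counterpart with logarithmic growth. There are two obstacles.

**There are no fixed gaps:** One could subtract $\epsilon T$ from the regret, but this would excuse playing the worst arm in an $\epsilon$ fraction of the rounds. Such plays are exactly what the stochastic criterion penalizes.

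**Exploration cannot stop:** A discarded policy may become the best one at any time, so the agent must keep testing it. Standard high-probability algorithms spend about $\sqrt T$ rounds on these tests, and leniency does not forgive tests of clearly bad arms.

In this work, we forgive $\epsilon$ only on rounds where the comparator would have changed the agent's action. Applied arm by arm, this recovers the stochastic definition exactly. We first prove lower bounds, and then match them with an exponential-weights algorithm called $\epsilon$-Exp. The resulting classification is:

| Policy class ($\lvert\Pi\rvert\ge2$) | Minimax lenient regret as $T\to\infty$ |
|---|---|
| finite, with eluder dimension $d$ | $\Theta(d\ln^2T/\epsilon)$, with absolute constants |
| infinite, with finite Littlestone dimension | $\sqrt T$, up to a factor $\sqrt{\ln T}$ |
| infinite Littlestone dimension | $\Theta(T)$ |

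Thus an adversary costs exactly one more factor of $\ln T$ than a stochastic environment. The analysis also gives bounds on the standard regret, both for sleeping experts with bandit feedback and for contextual bandits with gaps.

### 1.1 Related Work

Lenient regret was extended to Gaussian process bandits by Cai et al. (2021), and Sukenik and Merlis (2026) study the related expected sample complexity. Both settings are stochastic. Ito et al. (2026) obtain logarithmic rates against an adversary for a different benchmark, the pure maximin value of a fixed game.

The closest results concern algorithms that work in both stochastic and adversarial environments (Bubeck and Slivkins, 2012). The self-bounding analyses of Zimmert and Seldin (2021) and Dann et al. (2023) bound the expected regret against a fixed comparator by how often it was not selected. We take the maximum over comparators and the positive part inside the expectation, and we count only actual disagreements. Auer and Chiang (2016) and Lee et al. (2021) found that high-probability robustness forces nearly $\ln^2T$ stochastic regret. Our asymptotic lower bound uses their idea of geometrically growing epochs.

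Our comparators are the modification rules of Lehrer (2003) and Blum and Mansour (2007). With full information, the regret against a rule can scale with the number of rounds on which it is active (Blum and Mansour, 2007; Gaillard et al., 2014). Blum and Lykouris (2020) study this goal under one-sided feedback. The bandit bounds for swap regret (Ito, 2020) and sleeping experts (Nguyen and Mehta, 2024) scale with $\sqrt T$.

The eluder dimension is due to Russo and Van Roy (2013). Up to conventions, we use the policy version of Mou et al. (2020) and Foster et al. (2021). The latter derive stochastic gap-dependent lower bounds from it, while their upper bounds use a class of value functions.

Our algorithm borrows stationary distributions from Blum and Mansour (2007), implicit exploration from Neu (2015), and variance bonuses from Auer et al. (2002). To our knowledge, the way it pays for estimation variance (Proposition 1) is new.

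## 2 Setting

There are $K\ge2$ arms, a context set $\mathcal X$, and a known horizon $T\ge2$. At round $t$, the adversary uses the past to choose $x_t\in\mathcal X$ and $\mu_t\in[0,1]^K$. The agent sees $x_t$, plays $a_t\in[K]$, and observes $X_t\in[0,1]$ with conditional mean $\mu_t(a_t)$. We write $\mathbb E_t$ for expectation given the past and the adversary's choices at round $t$. The classical adversarial problem is the *noiseless* case $X_t=\mu_t(a_t)$. The stochastic problem has one context and constant $\mu_t$.

A *rule* is a map $\phi:\mathcal X\times[K]\to[K]$, read as "in context $x$, play $\phi(x,a)$ instead of $a$". It *fires* at $(x,a)$ if $\phi(x,a)\ne a$. A policy $\pi:\mathcal X\to[K]$ is the rule $\phi(x,a)=\pi(x)$. The *arm-wise closure* $\bar\Pi\supseteq\Pi$ consists of the rules for which each $\phi(\cdot,a)$ is either a member of $\Pi$ or constantly $a$.

### 2.1 Regret and Lenient Regret

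The regret against a rule and its number of firings are
$$R_\phi=\sum_{t=1}^T\big(\mu_t(\phi(x_t,a_t))-\mu_t(a_t)\big),\qquad N_\phi=\sum_{t=1}^T\mathbb 1\{\phi(x_t,a_t)\neq a_t\}.$$

**Definition 1.** The *lenient regret* against a class of rules $\Phi$ is
$$H_\epsilon(\Phi)=\sup_{\phi\in\Phi}\,(R_\phi-\epsilon N_\phi)_+.$$
Its minimax value $\mathcal R_\epsilon(\Phi,T)$ is the infimum over agents of the supremum over adversaries of $\mathbb E[H_\epsilon(\Phi)]$.

To compare this with the stochastic criterion, let $N_a$ be the number of plays of arm $a$. Define its gap by
$$\Delta_a=\max_b\frac1{N_a}\sum_{t:a_t=a}\big(\mu_t(b)-\mu_t(a)\big),$$
with $\Delta_a=0$ if $N_a=0$. In a stochastic problem, this is the usual gap of every played arm. Hence $R_f(T)=\mathbb E\sum_aN_af(\Delta_a)$ extends the definition of Merlis and Mannor, for any gap function $f$ that vanishes on $[0,\epsilon]$. Their hinge function gives a special case of Definition 1.

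**Claim 1.** If $\Pi$ consists of the $K$ constant policies, then $H_\epsilon(\bar\Pi)=\sum_aN_a(\Delta_a-\epsilon)_+$.

### 2.2 Complexity Measures

**Definition 2.** Given a finite sequence $(x_i,a_i)$, let $\Phi_i$ be the set of rules in $\Phi$ that fire at no earlier term, and let
$$B_i=\{\phi(x_i,a_i):\phi\in\Phi_i\}\setminus\{a_i\}.$$
The *eluder dimension* $d(\Phi)$ is the supremum of $\sum_i|B_i|$ over all sequences.

**Claim 2.** For nonempty $\Pi$, we have $1+\log_2|\Pi|\le d(\Pi)\le|\Pi|$ and $d(\bar\Pi)\le Kd(\Pi)$.

Both claims are proved in Appendix E; compare Hanneke (2024) for the cardinality bounds.

The *Littlestone dimension* $\mathrm{Ldim}(\Pi)$ is defined through complete binary trees. Each internal node carries a context, and its two outgoing edges carry distinct arms. The dimension is the supremum of the depths of such trees in which every root-to-leaf path agrees with some policy.

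## 3 Lower Bounds

A policy that has rarely disagreed with the agent has earned little forgiveness, so the agent must test its proposals. The eluder dimension counts the proposals that need separate tests.

**Theorem 1.** Let $|\Pi|\ge2$, $d=d(\Pi)$ and $\epsilon\in(0,1/8]$. The following bounds hold even for noiseless sequences fixed in advance.

1. For every $T\ge\epsilon^{-2}$, $\ \mathcal R_\epsilon(\Pi,T)\ge\frac1{1024}\min\{d/\epsilon,\sqrt T\}$.
2. If $d<\infty$, then
$$\liminf_{T\to\infty}\frac{\mathcal R_\epsilon(\Pi,T)}{\ln^2T}\ge\frac d{6000\,\epsilon}.$$
3. If $\mathrm{Ldim}(\Pi)=\infty$, then $\mathcal R_\epsilon(\Pi,T)\ge T/3$.

The proof is in Appendix B. One logarithm in part 2 arises because each test must have a polynomially small error probability. The other arises because the tests must be repeated whenever time grows by a constant factor.

## 4 Exponential Weights for Lenient Regret

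The algorithm keeps a *score* $G_\phi$ and a *credit* $D_\phi$ for each rule. The credit acts as an inverse learning rate. We abbreviate $\phi_t=\phi(x_t,\cdot)$ and set $0/0=0$.

---
**Algorithm 1: $\epsilon$-Exp**

*Input:* a finite class $\Phi$, $\epsilon\in[0,1]$, $\delta\in(0,1)$, and $D_0\ge112$ (by default, $D_0=112$).

Set $L=\ln(8|\Phi|T/\delta)$, $G_\phi=0$ and $D_\phi=D_0$. For $t=1,\dots,T$:

1. Observe $x_t$ and set $w_\phi=e^{G_\phi/D_\phi}/D_\phi$.
2. Consider the Markov chain on $[K]$ that draws $\phi$ with probability proportional to $w_\phi$ and moves from $a$ to $\phi_t(a)$. Let $p$ be a stationary distribution.
3. For all $\phi$ and $b$, compute
$$I_\phi(b)=\mathbb 1\{\phi_t(b)\ne b\},\qquad m_\phi(b)=\sum_{a\ne b:\,\phi_t(a)=b}p(a),\qquad \kappa_\phi(b)=\frac{m_\phi(b)}{D_\phi\, p(b)+m_\phi(b)},$$
$$s_\phi=\sum_bm_\phi(b)\Big(\kappa_\phi(b)+\frac1{D_\phi}\Big),\qquad \rho(b)=\max_\phi\max\Big\{\kappa_\phi(b),\frac{I_\phi(b)}{D_\phi}\Big\}.$$
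4. Play $a_t\sim p$. Set $Y_t=1-X_t$ and $\rho_t=\rho(a_t)$.
5. For every $\phi$, update
$$G_\phi\leftarrow G_\phi+\big(I_\phi(a_t)-D_\phi\kappa_\phi(a_t)\big)Y_t+3s_\phi-28\rho_tI_\phi(a_t),\qquad D_\phi\leftarrow D_\phi+\frac{s_\phi+\epsilon I_\phi(a_t)}{5L}.$$
---

Rules that propose a rarely played arm $b$ have noisy regret estimates. By stationarity, the weight flowing into $b$ equals the weight flowing out of it. We can therefore offset this noise by lowering the scores of the rules that fire at $b$, and only when $b$ is actually played. We call $\rho_t$ the *price* of round $t$. Credits grow with the number of firings, so the prices sum like a harmonic series.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds whenever $|\Pi|\ge2$ and $\epsilon\in(0,1/8]$.

1. If $\Pi$ is finite, then
$$\frac{c\,d(\Pi)}\epsilon\le\liminf_{T\to\infty}\frac{\mathcal R_\epsilon(\Pi,T)}{\ln^2T}\le\limsup_{T\to\infty}\frac{\mathcal R_\epsilon(\Pi,T)}{\ln^2T}\le\frac{C\,d(\Pi)}\epsilon.$$
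2. If $\Pi$ is infinite and $\mathrm{Ldim}(\Pi)<\infty$, then $\mathcal R_\epsilon(\Pi,T)$ is $\Omega(\sqrt T)$ and $O_{\Pi,K}(\sqrt{T\ln T})$.
3. If $\mathrm{Ldim}(\Pi)=\infty$, then $\mathcal R_\epsilon(\Pi,T)=\Theta(T)$.

The same statements hold for $\mathcal R_\epsilon(\bar\Pi,T)$, with an extra factor $K$ in the upper bound of part 1.

From here on, $O(\cdot)$ without a subscript hides only absolute constants. The algorithm can also serve all leniency levels at once. Let $\Pi_b$ be the two-armed class obtained from $\Pi$ by merging all arms other than $b$.

**Theorem 3.** Run $\epsilon$-Exp on $\Phi$ with $\epsilon=0$. Let $d'=|\Phi|$; if $\Phi$ is a policy class $\Pi$, one may instead take $d'=\sum_bd(\Pi_b)$. With probability at least $1-\delta$,
$$R_\phi\le O\Big(\sqrt{d'N_\phi L\ln T}+L\Big)\qquad\text{for all }\phi\in\Phi.\tag{1}$$
If $\Phi$ consists of the $K(K-1)$ rules "replace $a$ by $b$", then on the same event
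$$\sum_aN_a\Delta_a^2=O(K^2L\ln T).\tag{2}$$

By (1), $H_\epsilon(\Phi)=O(d'L\ln T/\epsilon)$ simultaneously for all $\epsilon\in(0,1]$. With two arms we can take $d'=2d(\Pi)$, so a single agent is asymptotically optimal, up to constants, for every $\epsilon\le1/8$.

**Comparison to stochastic bandits:** Take $\delta=1/T$ in (2). Every gap function $f$ then satisfies, against any adversary,
$$R_f(T)\le O\big(K^2\ln^2(KT)\big)\cdot\sup_{\Delta>\epsilon}\frac{f(\Delta)}{\Delta^2}.$$
The three gap functions singled out by Merlis and Mannor all dominate the hinge. By Claim 1 and Theorem 1, their adversarial growth rate for $\epsilon\le1/8$ is therefore exactly $\ln^2T$, compared with $\ln T$ in the stochastic case.

### 4.1 Regret Analysis

We derive Theorem 2 from a finite-time bound that holds for any finite class of rules.

**Theorem 4.** For $\epsilon\in(0,1]$, with probability at least $1-\delta$, $\epsilon$-Exp satisfies
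$$H_\epsilon(\Phi)=O\Big(\frac{d(\Phi)\,L\ln T}\epsilon\Big).$$
With $D_0=\max\{112,\sqrt{KT/L}\}$, it instead satisfies $H_\epsilon(\Phi)=O(\sqrt{KTL}+L)$.

Together with Theorem 1, this gives $\mathcal R_\epsilon(\Pi,T)=\min\{d(\Pi)/\epsilon,\sqrt T\}$ at every horizon $T\ge\epsilon^{-2}$, up to a factor $\sqrt K$ and logarithms of $|\Pi|T$.

The analysis has two parts. The first bounds the regret of each rule by the prices of the rounds on which it fires. It is proved in Appendix C.

**Proposition 1.** For any inputs, with probability at least $1-\delta/2$, every $\phi\in\Phi$ satisfies
$$R_\phi\le\epsilon N_\phi+5LD_0+28\sum_{t:\,\phi_t(a_t)\ne a_t}\rho_t.$$

The second bounds the prices. It is proved in Appendix D.

**Lemma 1.** Suppose that $d(\Phi)\ge1$. With probability at least $1-\delta/2$:

- (a) If $\epsilon>0$, then $\sum_t\rho_t=O(d(\Phi)L\ln T/\epsilon)$.
- (b) $\sum_t\rho_t\le4KT/D_0+L$.
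- (c) If $D_0=112$, then $\sum_t\rho_t^2=O(d'L\ln T)$.

If $d(\Phi)=0$, no rule ever fires, and Theorems 3 and 4 are trivial.

*Proof of Theorem 4.* Proposition 1 gives $H_\epsilon(\Phi)\le5LD_0+28\sum_t\rho_t$. Substitute Lemma 1(a) or 1(b). ∎

*Proof of Theorem 3.* By Cauchy–Schwarz, the sum in Proposition 1 is at most $(N_\phi\sum_t\rho_t^2)^{1/2}$. Lemma 1(c) then gives (1).

For (2), apply Proposition 1 to the best replacement for arm $a$:
$$N_a\Delta_a\le560L+28\sum_{t:a_t=a}\rho_t.$$
Multiply by $\Delta_a\in[0,1]$ and use $28\Delta_a\rho_t\le\Delta_a^2/2+392\rho_t^2$. This gives $N_a\Delta_a^2\le1120L+784\sum_{t:a_t=a}\rho_t^2$. Sum over $a$ and apply Lemma 1(c). ∎

*Proof of Theorem 2.* The lower bounds follow from Theorem 1, Claim 2 and $\Pi\subseteq\bar\Pi$. The upper bound in part 3 is $H_\epsilon\le T$.

For the other upper bounds take $\delta=1/T$, so that the failure event contributes at most $1$ in expectation. If $\Pi$ is finite, so is $\bar\Pi$, and $L=(2+o(1))\ln T$ for either class. Part 1 follows from Theorem 4 and Claim 2.

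For part 2, view the experts of Fact 3 as policies whose context is $(x_1,\dots,x_t)$. Their arm-wise closure reproduces every rule of $\bar\Pi$ on every context sequence, and it has $L=O(K\,\mathrm{Ldim}(\Pi)\ln(KT))$. Apply the second bound of Theorem 4 to it. ∎

## 5 Examples

**Policy classes.** The constant policies have $d=K$, and the class of all policies on $S$ contexts has $d=S(K-1)+1$. The $2^n$ parities on $\{0,1\}^n$ have $d=n+1$, whereas $2^n$ distinct thresholds have $d=2^n$. Classes of equal size and equal Littlestone dimension can thus differ exponentially in lenient regret. Indicators of single integers fall under part 2 of Theorem 2, and thresholds on $[0,1]$ fall under part 3.

**Sleeping experts.** An expert that is sometimes asleep is a rule that does not fire while asleep. With $M$ experts, bandit feedback and $\delta=1/T$, inequality (1) bounds the regret against an expert that is awake for $T_i$ rounds by $O(\sqrt{MT_i}\,\ln(MT))$. This holds for all experts simultaneously, however their waking times overlap.

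**Contextual bandits with gaps.** Suppose that on all but $Q$ rounds, the arm chosen by some $\pi^*\in\Pi$ beats every other arm in mean by at least $\Delta$. Then $R_{\pi^*}\ge\Delta N_{\pi^*}-2Q$, and therefore $R_{\pi^*}\le2H_{\Delta/2}(\Pi)+2Q$. Theorem 4 bounds this standard regret by $O(d(\Pi)L\ln T/\Delta+Q)$. The contexts and means may be adversarial, and no value-function class is needed. Theorem 3 gives the same bound with $d'$ in place of $d(\Pi)$, without knowledge of $\Delta$.

## 6 Summary and Future Work

We extended lenient regret to adversarial contextual bandits and determined its growth for every policy class. For finite classes, the rate is $\ln^2T$, and the eluder dimension determines the coefficient up to absolute constants.

Some gaps remain in our bounds. For the arm-wise closure, the upper and lower coefficients differ by a factor of $K$. At short horizons, the upper bound has a factor $\ln|\Pi|$ that the lower bound lacks, and our $\ln^2T$ lower bound may require $T$ exponential in $d$. The algorithm also enumerates all rules, so an oracle-efficient version would be useful. Finally, it would be interesting to extend the price argument to reinforcement learning.

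## Appendix A: Useful Results for the Analysis

**Fact 1.** Let $U_t\in[0,u]$ be adapted. Each of the following holds with probability at least $1-e^{-L}$:
$$\sum_tU_t\le2\sum_t\mathbb E_tU_t+uL,\qquad\sum_t\mathbb E_tU_t\le2\sum_tU_t+2uL.$$
Indeed, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Apply Markov's inequality to the resulting exponential supermartingales.

**Fact 2** (change of measure; Garivier et al., 2019). Let $\epsilon\le1/8$. Consider two problems $P,P'$ with fixed contexts and independent rewards. Suppose that through round $\tau$ they differ only in the rewards of arm $b$ on a given set of rounds. These rewards are $\mathrm{Ber}(\frac12-2\epsilon)$ under $P$ and $\mathrm{Ber}(\frac12+2\epsilon)$ under $P'$. Let $n_b$ count the plays of $b$ on those rounds. Then every event $A$ determined by the first $\tau$ actions satisfies
$$64\epsilon^2\,\mathbb E_P[n_b]\ge\mathrm{kl}(P(A),P'(A))\ge\max\Big\{2(P(A)-P'(A))^2,\ P(A)\ln\frac1{P'(A)}-\ln2\Big\}.$$
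Here $\mathrm{kl}$ is the Bernoulli divergence, and we used $\mathrm{kl}(\frac12-2\epsilon,\frac12+2\epsilon)=4\epsilon\ln\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2$.

**Fact 3** (Ben-David et al., 2009; Daniely et al., 2015). If $\mathrm{Ldim}(\Pi)<\infty$, there is a set of at most $(KT+1)^{\mathrm{Ldim}(\Pi)}$ experts, each mapping $(x_1,\dots,x_t)$ to an arm, with the following property. For every $\pi\in\Pi$ and every $x_1,\dots,x_T$, some expert outputs $\pi(x_t)$ at all rounds.

## Appendix B: Proof of Theorem 1

We draw all rewards in advance and let $\mu_t$ be the realized reward vector. A lower bound on average over these draws implies one for a fixed noiseless sequence. Write $H=H_\epsilon(\Pi)$.

**The contexts.** In Definition 2, deleting the terms with $B_i=\emptyset$ changes no other $B_j$. We therefore use sequences without such terms.

If $d<\infty$, take a sequence attaining $d$, of length $k$. Pick $\pi^*\in\Phi_k$ and reset its last arm to $\pi^*(x_k)$. This leaves $\sum_i|B_i|\ge d-1\ge d/2$, and only $B_k$ can be empty. If $d=\infty$, such sequences can be arbitrarily long, since $|B_i|\le K$. Take one of length $k+1$ with $k\ge T$, pick $\pi^*\in\Phi_{k+1}$, and discard the last term.

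Rename the contexts of the sequence $z_1,\dots,z_k$. For every $b\in B_i$, there is a policy $\pi_{i,b}$ that agrees with $\pi^*$ on $z_1,\dots,z_{i-1}$ and has $\pi_{i,b}(z_i)=b\ne\pi^*(z_i)$.

**The base problem $P$.** Time is divided into phases, each showing one context $z_i$. Leftover rounds show $z_1$. Arm $\pi^*(x_t)$ pays $\frac12$, and all other rewards are independent $\mathrm{Ber}(\frac12-2\epsilon)$. Thus
$$\mathbb E_PH\ge\mathbb E_P[R_{\pi^*}-\epsilon N_{\pi^*}]=\epsilon\,\mathbb E_PN_{\pi^*}.\tag{3}$$

**The alternatives $P'$.** Fix a phase with context $z_i$ and length $n$, and an arm $b\in B_i$. The alternative agrees with $P$ before this phase. During the phase, the rewards of $b$ become $\mathrm{Ber}(\frac12+2\epsilon)$. Afterwards the context stays $z_i$, arm $b$ pays $1$, and the other arms pay $0$.

Let $n_b$ count the plays of $b$ in the phase, and let $A=\{n_b\le n/2\}$. Put $\pi=\pi_{i,b}$. Let $y_t$ be the contribution of round $t$ to $R_\pi-\epsilon N_\pi$, and let $\bar y_t$ be its mean under $P'$ given the past and $a_t$. Then:

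- Before the phase, $\bar y_t\ge0$ if $\pi(x_t)=\pi^*(x_t)$, and $\bar y_t\ge-3\epsilon$ otherwise.
- During the phase, $\bar y_t\ge\epsilon\mathbb 1\{a_t\ne b\}$.
- After the phase, $y_t\ge0$.

**Part 1.** Show each of the first $\min\{k,\lfloor\epsilon\sqrt T\rfloor\}$ contexts, in order, for one phase of length $n=\lfloor\sqrt T/\epsilon\rfloor$. There are at least $\frac12\min\{d,\epsilon\sqrt T\}$ pairs $(i,b)$. If all of them have $\mathbb E_Pn_b\ge1/(512\epsilon^2)$, then (3) proves the bound.

Otherwise, fix a pair violating this inequality. Since $n\ge1/(2\epsilon^2)$, Markov's inequality gives $P(A)\ge3/4$. Fact 2 then gives $P'(A)\ge1/2$. The policies $\pi$ and $\pi^*$ agree on all earlier rounds, so $\mathbb E_{P'}H\ge\epsilon n/4\ge\sqrt T/8$.

**Part 2.** Fix $\Pi$ and $\epsilon$, and let $T$ be large. We may assume that $\mathbb EH\le T^{1/8}$ on every fixed sequence, since otherwise the bound already holds.

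Set $n_0=\lceil\sqrt T\rceil$, and let $J$ be the largest integer with $n_016^{J+k}\le T$. Then $J=(1-o(1))\ln T/(2\ln16)$. In epoch $j=1,\dots,J$, show $z_1,\dots,z_k$ in order, giving $z_i$ a phase of length $n_016^{j+k-i}$. The first $j$ epochs take at most $n_016^{j+k}$ rounds.

Fix a phase $(j,i)$ of length $n$ and an arm $b\in B_i$. Before this phase, $\pi$ and $\pi^*$ can disagree only in phases $(j',i')$ with $j'<j$ and $i'\ge i$. These have total length at most $n\cdot\frac1{15}\cdot\frac{16}{15}<n/14$. Let $\tau\le16^kn$ be the last round of the phase. On $A$,
$$\sum_{t\le\tau}\bar y_t\ge\frac{\epsilon n}2-\frac{3\epsilon n}{14}\ge\frac{\epsilon n}4.$$
Given the past and $a_t$, the variable $y_t-\bar y_t$ is centered and lies in an interval of length $2$. By the Azuma–Hoeffding inequality and $n\ge\sqrt T$,
$$P'\Big(\sum_{t\le\tau}(y_t-\bar y_t)\le-\frac{\epsilon n}8\Big)\le\exp\Big(-\frac{\epsilon^2n}{128\cdot16^k}\Big)\le\frac1T.$$
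Outside this event, $A$ implies $H\ge\epsilon n/8$. Therefore
$$P'(A)\le\frac{8T^{1/8}}{\epsilon n}+\frac1T\le T^{-1/4}.$$
On the other hand, (3) and Markov's inequality give $P(A)\ge1-2T^{1/8}/(\epsilon n)\ge1/2$. Fact 2 now yields $64\epsilon^2\,\mathbb E_Pn_b\ge\frac18\ln T-\ln2$. Summing over $(j,i,b)$ and using (3),
$$\mathbb E_PH\ge\epsilon\cdot J\cdot\frac d2\cdot\frac{\frac18\ln T-\ln2}{64\epsilon^2}=(1-o(1))\frac{d\ln^2T}{2048\ln(16)\,\epsilon}.$$
Finally, $2048\ln16<6000$.

**Part 3.** Follow a uniformly random path in a Littlestone tree of depth $T$. At each round, the arm on the chosen edge pays $1$ and all others pay $0$. Some policy always earns $1$, while the agent misses with probability at least $1/2$ in each round. Hence $\mathbb EH\ge(1-\epsilon)T/2\ge T/3$. ∎

## Appendix C: Proof of Proposition 1

Fix a round and a rule, and omit their indices. Write $\ell(b)=1-\mu_t(b)$, $I=I(a_t)$ and $Z=D\kappa(a_t)Y\in[0,D]$. The definitions give
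$$\mathbb E_tI=\sum_bm(b)\le1,\qquad Dp(b)\kappa(b)=m(b)(1-\kappa(b)),\qquad 0\le s\le2.$$
It follows that
$$\sum_bm(b)\ell(b)-s\le\mathbb E_tZ\le\sum_bm(b)\ell(b),\tag{4}$$
$$\mathbb E_t[I+Z^2]\le\mathbb E_t\big[I+D^2\kappa(a_t)^2\big]\le Ds.\tag{5}$$
Since $L>2$, a credit increases by less than $1$ per round. Also, removing self-loops from the stationarity equation gives
$$\sum_\phi w_\phi m_\phi(b)=p(b)\sum_\phi w_\phi I_\phi(b)\qquad\text{for every }b.\tag{6}$$

**Bounding the scores.** The score increment is $g=(IY+3s)-(Z+28\rho_tI)$, and $g\le7\le D$. Both parenthesized terms are nonnegative. Since $\rho_t\le1$ and $s\le2$,
$$g^2\le2I+36s+2Z^2+1568\rho_tI.$$
By (5) and $D\ge112$, we get $\mathbb E_t[g^2]/D\le3s+14\,\mathbb E_t[\rho_tI]$. Using (4) and $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E_te^{(G+g)/D}-e^{G/D}\le w\,\mathbb E_t\Big[g+\frac{g^2}D\Big]\le w\Big(\sum_b\big(p(b)I(b)-m(b)\big)\ell(b)+7s-14\,\mathbb E_t[\rho_tI]\Big).$$
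Now sum over the rules. The terms containing $\ell$ cancel by (6). Moreover, the definition of $\rho$ and (6) give
$$\sum_\phi w_\phi s_\phi=\sum_{\phi,b}w_\phi\Big(m_\phi(b)\kappa_\phi(b)+\frac{p(b)I_\phi(b)}{D_\phi}\Big)\le\sum_b\rho(b)\sum_\phi w_\phi\big(m_\phi(b)+p(b)I_\phi(b)\big)=2\sum_\phi w_\phi\mathbb E_t[\rho_tI_\phi(a_t)].$$
Hence the score updates do not increase $\Psi=\sum_\phi e^{G_\phi/D_\phi}$ in expectation.

Raising a credit from $D$ to $D'$ adds at most $1$ to $\Psi$, because $e^{G/D'}\le\max\{1,e^{G/D}\}$. The final value of $\Psi$ therefore has mean at most $|\Phi|(T+1)$. By Markov's inequality, with probability at least $1-\delta/4$, the final scores and credits of all rules satisfy
$$G_{T+1}\le LD_{T+1}.\tag{7}$$

**Bounding the estimation error.** The difference between the true and estimated regret increments is
$$\xi=I\big(\ell(a_t)-Y-\ell(\phi_t(a_t))\big)+Z.$$
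We have $\xi\le2D$, and $\mathbb E_t\xi\le0$ by (4). Given $a_t$, the expression in parentheses has second moment at most $5/4$. Thus (5) gives $\mathbb E_t\xi^2\le4Ds$. For any $k\ge D$,
$$\mathbb E_te^{\xi/(2k)}\le1+\frac{Ds}{k^2}\le e^{s/k}.$$
The credit $D_t$ is known at the start of round $t$. So for each fixed $k$, with probability at least $1-e^{-L}$,
$$\sum_t(\xi_t-2s_t)\mathbb 1\{D_t\le k\}\le2kL.$$
Take a union bound over the rules and the at most $T+1$ possible values of $k=\lceil D_{T+1}\rceil$. Credits never decrease, so with probability at least $1-\delta/4$, all rules satisfy
$$\sum_t\xi_t\le2\sum_ts_t+4LD_{T+1}.\tag{8}$$

**Combining the bounds.** The score update, (7) and (8) give
$$R_\phi=\sum_t\xi_t+G_{T+1}-3\sum_ts_t+28\sum_t\rho_tI_t\le5LD_{T+1}-\sum_ts_t+28\sum_t\rho_tI_t.$$
The credit update gives $5LD_{T+1}=5LD_0+\sum_ts_t+\epsilon N_\phi$. Substituting completes the proof. ∎

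## Appendix D: Proof of Lemma 1

We begin with a counting lemma. Its proof uses random sampling in the manner of Clarkson and Shor (1989).

**Lemma 2.** Fix a finite class $\Phi$, any sequence $(x_t,a_t)_{t\le T}$, and weights $v_t\ge0$. Let $W=1+\sum_tv_t$. For each pair $(t,b)$ such that $b\ne a_t$ and some rule has $\phi_t(a_t)=b$, define
$$V_{t,b}=\min_{\phi:\,\phi_t(a_t)=b}\ \sum_{r<t}v_r\mathbb 1\{\phi_r(a_r)\ne a_r\}.$$
Then, summing over these pairs,
$$\sum_{t,b}\frac{v_t}{1+V_{t,b}+v_t}\le3\,d(\Phi)(1+\ln W).$$

*Proof.* Fix $q>0$. Keep each round $t$ independently with probability $1-e^{-qv_t}\ge qv_te^{-qv_t}$, and apply Definition 2 to the kept subsequence. Arm $b$ is counted at round $t$ if that round is kept and the minimizing rule fires at no earlier kept round. Taking expectations,
$$\sum_{t,b}qv_te^{-q(V_{t,b}+v_t)}\le d(\Phi).$$
Multiply by $e^{-q}/q$ and integrate over $q\ge1/W$. Since $1+V_{t,b}+v_t\le W$, each term on the left becomes at least $e^{-1}v_t/(1+V_{t,b}+v_t)$. The right side becomes at most $d(\Phi)(1+\ln W)$. ∎

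We apply Fact 1 three times below. The total failure probability is at most $3e^{-L}\le\delta/2$.

**Parts (a) and (b).** For $a\ne b$, let $\eta_t(a,b)$ be the largest $1/D_\phi$ among the rules with $\phi_t(a)=b$, or $0$ if there are none. Let $h_t(a)=\sum_{b\ne a}\eta_t(a,b)$. Every rule satisfies
$$p(b)\kappa_\phi(b)\le\frac{m_\phi(b)}{D_\phi}\le\sum_{a\ne b}p(a)\eta_t(a,b),\qquad\frac{I_\phi(b)}{D_\phi}\le h_t(b).$$
Hence $\mathbb E_t\rho_t\le2\,\mathbb E_th_t(a_t)$, and Fact 1 gives
$$\sum_t\rho_t\le4\sum_t\mathbb E_th_t(a_t)+L.$$
Since $h_t\le K/D_0$, this proves (b).

Sequences of length one in Definition 2 show that $h_t\le d(\Phi)/112$. A second application of Fact 1 therefore gives
$$\sum_t\rho_t\le8\sum_th_t(a_t)+2d(\Phi)L.$$
A rule that has fired $n$ times has credit at least $D_0+\epsilon n/(5L)\ge\epsilon(n+2)/(5L)$. Applying Lemma 2 to the realized sequence with $v_t=1$,
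$$\sum_th_t(a_t)\le\frac{5L}\epsilon\sum_{t,b}\frac1{V_{t,b}+2}\le\frac{15\,d(\Phi)L}\epsilon\big(1+\ln(1+T)\big).$$
This proves (a).

**Part (c).** By Fact 1, it suffices to bound $\sum_t\mathbb E_t\rho_t^2$. Bounding the maximum in $\rho_t^2$ by a sum and using (5),
$$\mathbb E_t\rho_t^2\le\sum_\phi\frac{s_\phi}{D_\phi}.\tag{9}$$
If a credit moves from $D$ to $D'$, then $s/D\le5L(D'-D)/D\le10L\ln(D'/D)$. Summing over rounds gives the claim with $d'=|\Phi|$.

Now let $\Phi=\Pi$. Among policies recommending the same arm, one with the smallest credit maximizes both terms in the definition of $\rho$. So in (9) we need only one such representative per arm.

Fix $b$, and let $D_t,s_t$ belong to its representative at round $t$. Set $v_t=D_ts_t/(5L)$, or $v_t=0$ if no policy recommends $b$. For any policy recommending $b$, writing $m=1-p(b)$,
$$Ds=\frac{Dm^2}{Dp(b)+m}+m.$$
This is nondecreasing in $D$. Thus the squared credit of *every* policy recommending $b$ increases by at least $2Ds/(5L)\ge2v_t$.

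Apply Lemma 2 to $\Pi_b$ with these weights, taking the merged arm as the action at every round. A policy then fires exactly when it recommends $b$. The preceding paragraph gives $D_t^2\ge D_0^2+2V_{t,b}$. Also $v_t\le D_t\le D_t^2/2$, so $1+V_{t,b}+v_t\le D_t^2$. Summing over the rounds that have a representative,
$$\sum_t\frac{s_t}{D_t}=5L\sum_t\frac{v_t}{D_t^2}\le15\,L\,d(\Pi_b)(1+\ln W).$$
Here $W\le1+T(112+T)$. Summing over $b$ gives the claim with $d'=\sum_bd(\Pi_b)$. ∎

## Appendix E: Proofs of Auxiliary Results

**Proof of Claim 1.** Here $\bar\Pi$ contains all maps $[K]\to[K]$, so the maximization separates over arms. Leaving $a$ unchanged contributes $0$. Replacing it by $b\ne a$ contributes $\sum_{t:a_t=a}(\mu_t(b)-\mu_t(a)-\epsilon)$. The best choice contributes $N_a(\Delta_a-\epsilon)_+$. ∎

**Proof of Claim 2.** Each element of $B_i$ removes at least one distinct policy from $\Phi_i$, so $d(\Pi)\le|\Pi|$.

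The dimension is monotone in the class, so it suffices to prove the lower bound for finite $\Pi$. While at least two policies remain, choose a context on which they recommend $r\ge2$ different arms, and choose the most popular arm. This adds $r-1$ to $\sum_i|B_i|$ and divides the number of remaining policies by at most $r\le2^{r-1}$. When one policy remains, an arm that disagrees with it adds $1$. Hence $d(\Pi)\ge1+\log_2|\Pi|$.

Finally, take a sequence for $\bar\Pi$ and fix an arm $a$. Suppose that $a_i=a$ and that $\phi$ witnesses $b\in B_i$. Then $\phi(\cdot,a)$ is a policy in $\Pi$ that recommends $b$ at $x_i$, and recommends $a$ at all earlier terms with arm $a$. The subsequence with arm $a$ therefore contributes at most $d(\Pi)$. Summing over $a$ gives $d(\bar\Pi)\le Kd(\Pi)$. ∎
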